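# Constrained Open-Set Learning Under Background Shift: A Counterexample and a Corrected Guarantee with Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A novelty detector must recognize a new class even when the known classes have shifted. The main theorem of Chaudhari, Wald and Saria (2026) compares two such detectors in an overparameterized linear-Gaussian model. It asserts that a domain discriminator has AU-ROC below $0.5$, while the constrained rule CoLOR has AU-ROC above $0.9$. **This theorem is false as stated, so it has no proof at full strength.** We prove its first assertion in full, using one test vector and one averaged constraint. The same argument shows that CoLOR also has AU-ROC near zero throughout the stated parameter range. We then prove that the intended conclusion does hold in a different range, and determine both endpoints of that range in high dimension. The only concentration result needed for the training sample is the standard bound on the singular values of a Gaussian matrix.

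## 1 Introduction

Deployed classifiers face two kinds of change: new classes appear, and familiar classes move. The second change is called background shift. It complicates novelty detection, because a model trained to distinguish source data from target data may respond to the shift instead of the new class.

Chaudhari, Wald and Saria (2026), henceforth CWS, study this difficulty through two minimum-norm linear classifiers. The domain discriminator (DD) requires a unit margin on every example. The simplified CoLOR rule requires a unit margin on the target and a zero margin on the source. Their Theorem 1 claims that, in an explicit parameter range, this difference turns a detector that is worse than chance into an accurate one.

Simplifying the proof exposes an obstruction. DD fails because its norm is small and it has a unit margin on the known target examples. CoLOR has both properties too.

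Our contributions are the following:

- **A short proof of the claim about DD.** We prove it under the original hypotheses, with an exponentially small bound in place of $0.5$. The proof needs no auxiliary optimization problem, Lagrangian calculation or union bound over examples (Theorem 1).
- **A disproof of the claim about CoLOR.** The same bound holds for CoLOR. No choice of the unspecified constants rescues the published statement (Corollary 1).
- **A corrected separation.** We obtain the intended conclusion when the ratio of the two signal norms lies in an explicit window. The window cannot be enlarged at either end (Theorem 2 and Corollary 2).

**Paper roadmap.** Section 2 discusses earlier work. Section 3 defines the problem and records the published claim. Section 4 states the results, and Section 5 lists what remains open. Appendix A contains complete proofs.

## 2 Related Work

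**PU-Learning Under Distribution Shift:** Constrained rules for learning from positive and unlabeled (PU) data were analyzed by Blanchard et al. (2010), and under shift by Wald and Saria (2023). The model and both rules studied here are those of CWS. We know of no other proof of their theorem, and no earlier correction. We use none of their lemmas.

**Overparameterization and Minority Groups:** Our test vector fits the majority through its signal and memorizes the minority through its noise. This idea comes from Sagawa et al. (2020) and is also used by CWS. Wald et al. (2022) and CWS control interpolating classifiers through Lagrangian duality. For Theorem 1, averaging the constraints is enough.

**Approximating Max-Margin Classifiers:** Shamir (2022) relates the high-dimensional max-margin classifier to a squared hinge loss. Mor and Carmon (2025) approximate classifiers with class-dependent margins by replacing the kernel with its expectation. Either viewpoint predicts the function $x/(1+x)$ in Theorem 2, and the latter work is the closest to it. To obtain a finite-sample error bound, we use a block version of the standard leave-one-out device. Our Lemma 2 is a form of the hypercircle inequality of Prager and Synge (1947); see Braess et al. (2008) for inequality constraints.

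## 3 The Linear-Gaussian Problem – Definition and Published Claim

### 3.1 Problem Definition

**Definition 1.** Let $\mu,\eta\in\mathbb R^d$ have norms $r_\mu,r_\eta>0$. The source, known target and novel distributions are

$$
P_S=\mathcal N\big(\mu,\tfrac1d\Pi_\eta\big),\qquad 
P_{T,0}=\mathcal N\big(-\mu,\tfrac1d\Pi_\eta\big),\qquad 
P_{T,1}=\mathcal N\big(-\eta,\tfrac1d\Pi_\mu\big),
$$

where $\Pi_v$ is the orthogonal projection onto $v^\perp$. The source sample $S_S$ has $N_S\ge1$ points from $P_S$. The target sample $S_T$ has $n\ge1$ points from $P_{T,0}$ and $m\ge1$ points from $P_{T,1}$. All points are independent. We write $N_T=n+m$, $N=N_S+N_T$ and $\alpha=m/N_T$, and assume $d>N$.

The counts $n,m$ are called $N_{T,0},N_{T,1}$ by CWS. As in their analysis, they are fixed. If the target is sampled from a mixture, our statements hold conditionally on these counts.

The two rules are

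$$
\begin{aligned}
w_{\rm DD}&=\arg\min\{\|w\|:\ w^\top x\le-1\text{ on }S_S,\ \ w^\top x\ge1\text{ on }S_T\},\\
w_{\rm color}&=\arg\min\{\|w\|:\ w^\top x\le0\text{ on }S_S,\ \ w^\top x\ge1\text{ on }S_T\}.
\end{aligned}
$$

Large scores indicate novelty. For independent test points $x_0\sim P_{T,0}$ and $x_1\sim P_{T,1}$, set

$$
\operatorname{AUROC}(w)=\Pr(w^\top x_1>w^\top x_0).
$$

The definition allows any angle between $\mu$ and $\eta$, and so does our Theorem 1. CWS take $\mu\perp\eta$ in their appendix. Their support-overlap assumption also forces this, since $P_S$ and $P_{T,0}$ live on the hyperplanes $\eta^\top x=\pm\eta^\top\mu$.

### 3.2 The Published Claim

**Claim (CWS, Theorem 1).** Let $d>300$, $N_S\ge N_T>10$, $\frac1{N_T}\le\alpha<\frac{N}{1024N_T}$ and $\delta\in(0,1)$. Suppose that

$$\min\{r_\eta,r_\mu\}\ge 16/\sqrt{N_T},\tag{H1}$$

$$r_\mu\le\tfrac12\sqrt n,\tag{H2}$$

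$$\frac{r_\eta}{r_\mu}\le\frac1{8(1+\sqrt{N_Tm})},\tag{H3}$$

$$c_1\log(c_2/\delta)\le\min\{\sqrt N,\sqrt{d/N}\},\tag{H4}$$

where $c_1,c_2$ are constants. Then, with probability at least $1-\delta$, $\operatorname{AUROC}(w_{\rm DD})<0.5$ and $\operatorname{AUROC}(w_{\rm color})>0.9$.

## 4 Comparing the Constrained Rule with the Domain Discriminator

### 4.1 What Happens Under the Published Conditions?

**Theorem 1.** *Assume (H1)–(H3). With probability at least $1-2e^{-d/32}$, both programs are feasible and*

$$
\max\{\operatorname{AUROC}(w_{\rm DD}),\ \operatorname{AUROC}(w_{\rm color})\}\le\exp\Big(-\frac d{400m}\Big)<e^{-160}.
$$

*If (H4) holds with $c_1=1$ and $c_2=e$, this probability is at least $1-\delta$.*

This contains the first assertion of the Claim at full strength. It also contradicts the second, because the hypotheses can be met.

**Corollary 1.** *The Claim is false for every choice of $c_1,c_2>0$, even when $\mu\perp\eta$.*

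The failure does not come from a sign convention. Reversing the inequality in the definition of AU-ROC puts both values near $1$, and then the assertion about DD fails.

**Where the published argument breaks.** The proof of Proposition 2 in CWS gives equal dual weight to all target examples. It treats the signal part of their sum as a multiple of $\eta-\mu$, which then cancels another term. But the target average has mean $-(1-\alpha)\mu-\alpha\eta$, so this cancellation does not occur. The argument concludes that a feasible classifier with poor AU-ROC has norm at least $\frac{27}{80}\sqrt{N_T}$. Our proof exhibits one of norm at most $5\sqrt m\le\frac5{256}\sqrt{N_T}$.

### 4.2 When Does the Constrained Rule Help?

Let $f(x)=x/(1+x)$. We show that a cluster with signal norm $r$ and $p$ unit-margin constraints receives a mean margin close to $f(pr^2)$. For DD, the source examples count towards $p$ in the direction $\mu$. For CoLOR they do not. The predicted score gaps between novel and known target points are therefore

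$$
\Delta_{\rm DD}=f(mr_\eta^2)-f\big((N_S+n)r_\mu^2\big),\qquad 
\Delta_{\rm color}=f(mr_\eta^2)-f(nr_\mu^2).
$$

**Theorem 2.** *Let $\mu\perp\eta$, $\delta\in(0,1)$ and $\varepsilon=\sqrt{8N\log(28/\delta)/d}$. With probability at least $1-\delta$, the following holds for each of the two rules. If its gap $\Delta$ satisfies*

$$
|\Delta|\ge8\varepsilon\big(6+\sqrt m\,(r_\mu+r_\eta)\big),\tag{1}
$$

*then its AU-ROC is at least $1-\rho$ when $\Delta>0$ and at most $\rho$ when $\Delta<0$, where $\rho=\exp(-d\Delta^2/(64N))<0.1$.*

**Corollary 2 (corrected separation).** *Let $\mu\perp\eta$, $m\le n$ and $\gamma,\delta\in(0,1)$. Suppose that*

$$
f(nr_\mu^2)+\gamma\ \le\ f(mr_\eta^2)\ \le\ f\big((N_S+n)r_\mu^2\big)-\gamma\tag{2}
$$

*and $128\gamma^{-3/2}\log(28/\delta)\le\sqrt{d/N}$. Then, with probability at least $1-\delta$,*

$$
\operatorname{AUROC}(w_{\rm DD})<0.1\quad\text{and}\quad\operatorname{AUROC}(w_{\rm color})>0.9.
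$$

The dimension condition has the form of (H4), and its constants do not deteriorate as the novel class becomes rare. Condition (2) is also compatible with (H1) and (H2). For any $N_S\ge N_T$ and $n\ge\max\{m,32\}$, all three hold with $r_\mu^2=256/n$, $r_\eta^2=384/m$ and $\gamma=1/1600$.

**The window is sharp.** Condition (2) holds for some $\gamma>0$ exactly when

$$
\sqrt{\frac nm}<\frac{r_\eta}{r_\mu}<\sqrt{\frac{N_S+n}{m}}.
$$

Fix the sample sizes and norms, and let $d\to\infty$. By Theorem 2, both AU-ROCs tend to $0$ in probability if the ratio is below the left endpoint. Both tend to $1$ if it is above the right endpoint. Condition (H3) places the ratio below the left endpoint by a factor of at least $8n$.

The synthetic experiment of CWS shows the same trend, although it is reported at a different noise scale. There CoLOR has AU-ROC $0.09$ at $r_\eta=r_\mu$ and $0.94$ at $r_\eta=10r_\mu$.

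## 5 Future Work

We have not optimized the constants or the dependence on $\gamma$, and we do not treat the endpoints of the window. Our results concern only the two minimum-norm rules. The practical CoLOR algorithm asks that only a fraction of the target be declared novel, and nothing here contradicts its reported performance. An overparameterized analysis of that fractional constraint would be a natural next step.

## A Appendix

### A.1 Notation

Put $z_i=-x_i$ for source points and $z_i=x_i$ for target points. Let $B_0$ index the $N_S+n$ non-novel points and $B_1$ the $m$ novel points. Then

$$
z_i=-\mu+\xi_i\quad(i\in B_0),\qquad z_i=-\eta+\xi_i\quad(i\in B_1).
$$

The vectors $\sqrt d\,\xi_i$ are independent standard Gaussians, on $\eta^\perp$ for $i\in B_0$ and on $\mu^\perp$ for $i\in B_1$. Let $Z$ have rows $z_i^\top$, and let $\Xi_j$ have rows $\xi_i^\top$ for $i\in B_j$.

Each rule minimizes $\|w\|$ subject to $Zw\ge b$ entrywise. For DD, $b=\mathbf 1$. For CoLOR, $b$ is the indicator of the target sample.

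For a matrix with $k$ rows and at least $k$ columns, $\|\cdot\|$ is the largest singular value and $s_{\min}$ is the $k$-th. The standard facts (F1)–(F3) are stated in Appendix A.3.

### A.2 Theoretical Analysis

*Proof sketch.* Lemma 1 reduces AU-ROC to a mean score gap. Under (H1)–(H3), memorizing the novel points costs norm $O(\sqrt m)$. A classifier that short gives the novel mean a small score, while its constraints force the known target mean to score about $1$ or more. This gives Theorem 1. For Theorem 2, we solve the problem without one block, add a multiple of that block's sum, and show that the result is close to the true minimizer.

**Lemma 1.** *Let $g(w)=w^\top(\mu-\eta)$. The quantity $\exp\big(-d\,g(w)^2/(4\|w\|^2)\big)$ is an upper bound on $\operatorname{AUROC}(w)$ if $g(w)<0$, and on $1-\operatorname{AUROC}(w)$ if $g(w)>0$.*

*Proof.* The variable $w^\top(x_1-x_0)$ is Gaussian with mean $g(w)$ and variance at most $2\|w\|^2/d$. Apply the tail bound $\Pr(\mathcal N(0,1)\ge t)\le e^{-t^2/2}$. ∎

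#### Both rules fail under the published conditions

**Proof of Theorem 1.** Condition (H3) gives $r_\mu\ge8r_\eta\sqrt{N_Tm}$. Together with (H1) and (H2), this yields

$$
r_\mu\ge128\sqrt m,\qquad r_\eta\le\frac1{16\sqrt m},\qquad\sqrt d>\sqrt n\ge256\sqrt m.\tag{3}
$$

Apply (F1) in dimension $d-1$ with $t=\sqrt d/4$. With probability at least $1-2e^{-d/32}$,

$$
\|\Xi_0\|\le3,\qquad s_{\min}(\Xi_1)\ge\frac34-\frac{1+\sqrt m}{\sqrt d}\ge\frac12.
$$

We work on this event.

*A short feasible vector.* By (F3), the row space of $\Xi_1$ contains a vector $v$ with $\Xi_1v=2\cdot\mathbf 1$ and $\|v\|\le4\sqrt m$. In particular, $v\perp\mu$. Put $w_0=v-\mu/r_\mu$, so that $\|w_0\|\le5\sqrt m$. By (3),

$$
\begin{aligned}
i\in B_1:&\qquad w_0^\top z_i=2-w_0^\top\eta\ge2-\tfrac5{16}\ge1,\\
i\in B_0:&\qquad w_0^\top z_i=r_\mu+w_0^\top\xi_i\ge128\sqrt m-15\sqrt m\ge1.
\end{aligned}
$$

Thus $w_0$ is feasible for both programs, and either minimizer $w$ has $\|w\|\le5\sqrt m$.

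*One averaged constraint.* Both programs require $w^\top z_i\ge1$ on the $n$ known target points. The average of their noise vectors has norm at most $\|\Xi_0\|/\sqrt n\le3/\sqrt n$. Averaging these constraints gives $1\le-w^\top\mu+3\|w\|/\sqrt n$. Hence

$$
g(w)\le-1+\|w\|\Big(\frac3{\sqrt n}+r_\eta\Big)\le-1+\frac{15}{256}+\frac5{16}<-\frac12.
$$

Lemma 1 now gives $\operatorname{AUROC}(w)\le e^{-d/(400m)}$, and $d/(400m)>160$ by (3).

Finally, let $L=\log(e/\delta)>1$. Condition (H4) gives $d\ge NL^2\ge32L$, so $2e^{-d/32}\le2\delta/e<\delta$. ∎

**Proof of Corollary 1.** Fix $c_1,c_2>0$, any $m\ge1$, and $\delta=1/2$. Take $\mu\perp\eta$ and

$$
N_S=N_T=M,\qquad d=4M^2,\qquad r_\mu=256\sqrt m,\qquad r_\eta=16/\sqrt M.
$$

Condition (H1) holds, and so does (H3), since $r_\eta/r_\mu=1/(16\sqrt{Mm})$. The right side of (H4) is $\sqrt{2M}$. Hence (H2), (H4) and the conditions on $d,N_T,\alpha$ hold for all large $M$. By Theorem 1, the event $\operatorname{AUROC}(w_{\rm color})>0.9$ has probability at most $2e^{-d/32}<1-\delta$. ∎

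For large $M$, this example also satisfies the hypotheses of the two variant restatements in the appendix of CWS, so it refutes them too.

#### The corrected separation

**Lemma 2.** *Suppose $s_{\min}(Z)>0$, and let $w$ minimize $\|w\|$ subject to $Zw\ge b$. Let $\lambda\ge0$ and $q\ge b$ satisfy $q_i=b_i$ whenever $\lambda_i>0$. Then $\tilde w=Z^\top\lambda$ satisfies*

$$
\|w-\tilde w\|\le\|Z\tilde w-q\|/s_{\min}(Z).
$$

*Proof.* By (F3), choose $y$ with $Z(\tilde w+y)=q$ and $\|y\|\le\|Z\tilde w-q\|/s_{\min}(Z)$. The point $\tilde w+y$ is feasible, so optimality of $w$ gives $w^\top(\tilde w+y-w)\ge0$. Also,

$$
\tilde w^\top(\tilde w+y-w)=\lambda^\top(q-Zw)=\lambda^\top(b-Zw)\le0.
$$

Subtracting gives $\|w-\tilde w\|^2\le(w-\tilde w)^\top y$. Apply Cauchy–Schwarz. ∎

**Proposition 1.** *Let $\mu\perp\eta$, and suppose the quantity $\varepsilon$ of Theorem 2 is at most $1/2$. Fix either rule, with minimizer $w$, and a block $B\in\{B_0,B_1\}$. Let $\nu\in\{-\mu,-\eta\}$ be the mean of that block, $r=\|\nu\|$ and $p=\sum_{i\in B}b_i$. With probability at least $1-\delta/4$,*

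$$
\|w\|\le2\sqrt N\qquad\text{and}\qquad|w^\top\nu-f(pr^2)|\le4\varepsilon(3+r\sqrt m).
$$

*Proof.* Let $B'$ be the other block, and let $\Xi,\Xi'$ be the noise matrices of $B,B'$. Since $\mu\perp\eta$, every point of one block is orthogonal to the mean of the other.

Projecting the rows of $\sqrt d\,Z$ onto $\{\mu,\eta\}^\perp$ gives an $N\times(d-2)$ standard Gaussian matrix, and cannot increase $s_{\min}$. Since $\varepsilon\le1/2$ implies $N\le d-2$, the matrix $Z$ almost surely has full row rank.

*The candidate.* Let $u$ be the minimum-norm solution of the constraints in $B'$ alone. It is independent of $\Xi$. By the Karush–Kuhn–Tucker conditions, $u=\sum_{i\in B'}\lambda_iz_i$, where $\lambda_i\ge0$ and $z_i^\top u=b_i$ whenever $\lambda_i>0$. In particular, $u\perp\nu$. Write $b_B$ for the restriction of $b$ to $B$, and set

$$
\kappa=\frac1{1+pr^2},\qquad\zeta=\Xi^\top b_B,\qquad h=\kappa\sum_{i\in B}b_iz_i=\kappa(p\nu+\zeta),\qquad\tilde w=u+h.
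$$

The vector $h$ is independent of $\Xi'$. On $B'$, take $q_i=z_i^\top u$. On $B$, take $\lambda_i=\kappa b_i$ and $q_i=\kappa(pr^2+b_i)$. Since $b_i\in\{0,1\}$, these choices satisfy the hypotheses of Lemma 2. Expanding the inner products gives

$$
\begin{aligned}
(Z\tilde w-q)_{B'}&=\Xi'h,\\
(Z\tilde w-q)_B&=\Xi u+\kappa\big[(\nu^\top\zeta)\mathbf 1+p\,\Xi\nu+(\Xi\Xi^\top-I)b_B\big].
\end{aligned}\tag{4}
$$

*The residual.* Put $t=\sqrt{2\log(28/\delta)}>2$, so that $\varepsilon=2t\sqrt{N/d}$. Each of the following seven bounds fails with probability at most $\delta/28$:

$$
s_{\min}(Z)\ge1-\varepsilon,\qquad s_{\min}(\Xi)\ge1-\varepsilon,\qquad\|\Xi\|\le1+\varepsilon,
$$

$$
\|\Xi u\|\le\varepsilon\sqrt{|B|/N}\,\|u\|,\qquad\|\Xi'h\|\le\varepsilon\|h\|,\qquad\|\Xi\nu\|\le\varepsilon r,\qquad|\nu^\top\zeta|\le\varepsilon r\sqrt{p/N}.
$$

The first three follow from (F1), using $\sqrt{d-2}\ge\sqrt d-1$ and $1+\sqrt N+t\le2t\sqrt N$. The last four follow from (F2), conditioning on $u$ or $h$ where needed, and using $\nu^\top\zeta\sim\mathcal N(0,pr^2/d)$.

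Suppose all seven hold. Then $s_{\min}(Z)\ge1/2$, so (F3) gives $\|w\|\le2\sqrt N$ and $\|u\|\le2\sqrt{|B'|}$. Since $|B||B'|\le Nm$, we obtain $\|\Xi u\|\le2\varepsilon\sqrt m$. We also have $\|h\|\le\kappa(pr+2\sqrt p)$ and $\|\Xi\Xi^\top-I\|\le3\varepsilon$. Summing the terms in (4), and using $\sqrt p\le p$, gives

$$
\|Z\tilde w-q\|\le\varepsilon\big[2\sqrt m+\kappa(3pr+5\sqrt p)\big].
$$

*Conclusion.* We have $\kappa pr^2\le1$ and $\kappa r\sqrt p\le1/2$. By Lemma 2,

$$
|\nu^\top(w-\tilde w)|\le2r\|Z\tilde w-q\|\le\varepsilon(4r\sqrt m+11).
$$

Finally, $\nu^\top\tilde w=f(pr^2)+\kappa\nu^\top\zeta$, and $|\kappa\nu^\top\zeta|\le\varepsilon/2$. ∎

**Proof of Theorem 2.** If neither rule satisfies (1), there is nothing to prove. Otherwise $\varepsilon<1/48$, because $|\Delta|<1$. Apply Proposition 1 to both rules and both blocks. On $B_1$ we have $p=m$. On $B_0$ we have $p=N_S+n$ for DD and $p=n$ for CoLOR.

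Since $g(w)=w^\top(-\eta)-w^\top(-\mu)$, with probability at least $1-\delta$ both rules satisfy

$$
\|w\|\le2\sqrt N,\qquad|g(w)-\Delta|\le4\varepsilon\big(6+\sqrt m\,(r_\mu+r_\eta)\big).
$$

Under (1), the gap $g(w)$ therefore has the sign of $\Delta$, and $|g(w)|\ge|\Delta|/2$. Lemma 1 gives the bound $\rho$. Since $|\Delta|\ge48\varepsilon$, we have $\rho\le(\delta/28)^{288}<0.1$. ∎

**Proof of Corollary 2.** Condition (2) says that $\Delta_{\rm color}\ge\gamma$ and $\Delta_{\rm DD}\le-\gamma$. Since $f$ is increasing and $f<1$, it also gives

$$
mr_\mu^2\le nr_\mu^2<mr_\eta^2<1/\gamma.
$$

The right side of (1) is thus at most $64\varepsilon/\sqrt\gamma$. Since $\log(28/\delta)>2$, the dimension condition gives $\varepsilon\le\gamma^{3/2}/64$. So both rules satisfy (1), and Theorem 2 applies. ∎

### A.3 Concentration and Interpolation Statements

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $G$ be a $k\times\ell$ matrix of independent $\mathcal N(0,1)$ entries, with $k\le\ell$, and let $t>0$. Each of the inequalities

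$$
\|G\|\le\sqrt\ell+\sqrt k+t,\qquad s_{\min}(G)\ge\sqrt\ell-\sqrt k-t
$$

fails with probability at most $e^{-t^2/2}$.

**(F2)** For $t\ge2$, a vector of $\ell$ independent $\mathcal N(0,\tau^2)$ entries has norm at most $2t\tau\sqrt\ell$, except with probability at most $e^{-t^2/2}$. This is (F1) with $k=1$, since $\sqrt\ell+1+t\le2t\sqrt\ell$.

**(F3)** If $A$ has full row rank, then for every $y$ the vector $v=A^\top(AA^\top)^{-1}y$ lies in the row space of $A$, solves $Av=y$, and has $\|v\|\le\|y\|/s_{\min}(A)$.
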